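\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ks}{\kappa_\star}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\err}{err}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\begin{document}

\title{Decentralized Learning with Reflected Dual Gradients:\\ Optimal Preconditioning and Its Price}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks what approximate dual gradients are good for in decentralized learning. The methods DLAG and MDLAG \cite{dlag} run a warm-started local solver in every iteration, so their gradient complexity is a product of an outer and an inner factor. Primal methods need as few communication rounds and have no inner factor. We show that local solves buy the best common preconditioner, and that the product is the exact price. Suppose the local objectives have condition number $\kappa_F$ in the given coordinates and $\ks\le\kappa_F$ in some other coordinates that no worker knows. On a network with eigengap $\zeta$, our method needs $\mathcal O(\sqrt{\ks/\zeta}\log\frac1\eps)$ rounds and $\mathcal O(\sqrt{\ks\kappa_F}\log\frac1\eps)$ gradients per worker, for general smooth and strongly convex objectives. The number of rounds is optimal. Moreover, every linear-span method that improves on $\sqrt{\kappa_F/\zeta}\log\frac1\eps$ rounds by more than a fixed constant factor must pay the whole product. Up to constants, the trade-off between communication and computation therefore has just two optimal points.
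\end{abstract}

\section{Introduction}

Let $n$ workers sit at the nodes of a connected network, and let worker $i$ hold the function $f_i=\frac1m\sum_{j=1}^m f_{i,j}$. By computing locally and exchanging vectors with their neighbors, they want to solve
\begin{equation}\label{eq:primal}
\mathop{\mathrm{minimize}}_{\theta\in\R^d}\ f(\theta)\coloneqq\sum_{i=1}^n f_i(\theta).
\end{equation}
A worker can use its function in two ways. It can evaluate the \emph{primal gradient} $\nabla f_i$. It can also evaluate the \emph{dual gradient} $\nabla f_i^*(y)$, which is the solution of
\begin{equation}\label{eq:sub}
\mathop{\mathrm{minimize}}_{\theta\in\R^d}\ f_i(\theta)-\ip{y,\theta}.
\end{equation}

Write $\kappa_F$ for the condition number of the local functions and $\zeta$ for the eigengap of the network, and drop the factor $\log\frac1\eps$ for now. With exact dual gradients, SSDA and MSDA \cite{scaman} need $\sqrt{\kappa_F/\zeta}$ communication rounds, which is optimal in terms of $\kappa_F$. Liu, Sun, and Yin \cite{dlag} showed that a fixed number of warm-started steps on \eqref{eq:sub} can replace the exact solution. For $m=1$, their method MDLAG takes about $\sqrt{\kappa_F}$ gradient steps in each of $\sqrt{\kappa_F}$ iterations. The primal method OPAPC \cite{opapc} attains the same number of rounds with $\sqrt{\kappa_F}$ gradient steps in total. This comparison raises a question.

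\smallskip
\emph{Do approximate dual gradients buy anything, and is a complexity of the form ``outer times inner'' ever optimal?}
\smallskip

We answer yes to both parts. The number $\kappa_F$ depends on the coordinates. For instance, it grows when features are correlated or badly scaled, even if this happens in the same way at every worker. Let $\ks$ be the condition number after the best linear change of variables common to all workers. That change of variables depends on everyone's data, and it takes order $d^2$ numbers to describe. We show that approximate dual gradients, combined with primal gradients, give the communication complexity of the preconditioned problem without ever finding the preconditioner. We then show that there is no cheaper way to obtain even part of this saving.

\subsection{Prior art}

\subsubsection{Related work}
Inexact dual gradients were analyzed in \cite{uribe}, which points out that the resulting gradient count is not optimal, and with warm starts in \cite{dlag}. Primal methods that are optimal in both communication and computation are given in \cite{opapc} and, for finite sums, in \cite{llf}. The local condition number can be replaced by that of $f$ up to logarithmic factors \cite{mudag}; see \cite{yk} for a lower bound in that setting. All of these rates refer to a norm that the algorithm knows.

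Some accelerated methods need no norm. Consider the sum of a smooth function and a strongly convex one. The Bregman primal-dual methods of \cite{cp,lanzhou} can be run with only the gradient of the first and the dual gradient of the second. See \cite{om} for related affine-invariant dynamics. This gives $\sqrt{\ks}$ iterations for two workers. For $n$ workers with a server, the splitting $f_1+\sum_{i>1}f_i$ gives $\sqrt{n\ks}$.

\subsubsection{Other efforts to save communication}
DANE \cite{dane} combines primal gradients with local solves. For \emph{quadratic} functions and exact averaging, its unregularized form preconditions by the mean of the inverse local Hessians, and conjugate gradients then need $\sqrt{\ks}$ iterations. For general functions, a Hessian frozen at one point guarantees only the condition number $\ks^2$, hence $\ks$ accelerated iterations. SPAG \cite{spag} uses a local function as a mirror map and reaches its accelerated rate asymptotically. Relative smoothness alone does not allow Bregman methods to be accelerated \cite{dragomir}. Thus the best bound in terms of $\ks$ that we can extract from earlier work is $\min\{\ks,\sqrt{n\ks}\}$ iterations, with a server.

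Another line of work assumes that the local Hessians differ by at most $\delta$ in operator norm, and replaces $\kappa_F$ by $\delta/\mu$, where $\mu$ is the strong convexity constant \cite{tian,sliding}. In that setting, with a server, gradient sliding makes the rounds and the gradient count optimal simultaneously \cite{sliding}. A small $\ks$ does not imply a small $\delta/\mu$, and we prove that such simultaneous optimality is impossible for $\ks$.

\subsection{Our contributions}

We propose RAD, a decentralized method with Reflected Approximate Dual gradients, and prove matching lower bounds for linear-span methods (see Table~\ref{tab}).
\begin{enumerate}
\item RAD converges in $\mathcal O(\sqrt{\ks}\log\frac1\eps)$ iterations. An iteration uses $\mathcal O(1/\sqrt\zeta)$ rounds, one primal gradient, and one warm-started solve that reduces the suboptimality in \eqref{eq:sub} by a factor of $5$. No logarithmic factor is hidden.
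\item A method with $N_c$ rounds and $N_g$ gradient steps must satisfy
\[
\sqrt\zeta\,N_c+\frac{N_g}{\sqrt{\ks}}=\Omega\Big(\sqrt{\kappa_F}\log\frac1\eps\Big).
\]
Hence OPAPC and RAD together attain the entire optimal trade-off.
\item The two kinds of gradients are stronger together than apart. For $\ks=2$, either kind alone must be evaluated $\Omega(\sqrt{\kappa_F}\log\frac1\eps)$ times, whereas $\mathcal O(\log\frac1\eps)$ evaluations of both suffice.
\end{enumerate}

\begin{table*}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c|c}
\hline
Method & Local solves & Stochastic gradients per worker & Communication rounds\\ \hline\hline
MSDA \cite{scaman} & exact & ($\sqrt{\kappa_F}$ exact dual gradients) & $\sqrt{\kappa_F/\zeta}$\\ \hline
MDLAG \cite{dlag} & approximate & $(m+\sqrt{m\kappa_{\max}})\sqrt{\kappa_F}\,\log\kappa_F$ & $\sqrt{\kappa_F/\zeta}$\\ \hline
OPAPC \cite{opapc} & none & $m\sqrt{\kappa_F}$ & $\sqrt{\kappa_F/\zeta}$\\ \hline
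Accelerated variance reduction \cite{llf} & none & $m+\sqrt{m\kappa_F}$ & $\sqrt{\kappa_F/\zeta}$\\ \hline
RAD (this paper) & approximate & $(m+\sqrt{m\kappa_{\max}})\sqrt{\ks}$ & $\sqrt{\ks/\zeta}$\\ \hline
\end{tabular}
\caption{Complexities up to constants and a factor $\log\frac1\eps$. The factor $\log\kappa_F$ comes from the length of the inner loop in \cite{dlag}. One can always take $\ks\le\kappa_F$, and the ratio $\kappa_F/\ks$ can be arbitrarily large.}
\label{tab}
\end{table*}

\section{Notation and assumptions}

An \emph{array} is a $d\times n$ matrix whose $i$th column belongs to worker $i$. Arrays carry the Frobenius norm and inner product. We put $F(\Theta)=\sum_i f_i(\theta_i)$, so that the conjugate is $F^*(Y)=\sum_i f_i^*(y_i)$. For any sequence, $\Delta a^k\coloneqq a^k-a^{k-1}$. As in \cite{scaman}, the lower bounds use $\ell^2$ in place of $\R^d$. The upper bound holds there as well.

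\begin{assumption}\label{as:euclid}
Every $f_{i,j}$ is $\mu_i$-strongly convex and $L_i$-smooth in the standard norm. We write $\kappa_{\max}=\max_i L_i/\mu_i$, and $\kappa_F$ is an upper bound on $\max_iL_i/\min_i\mu_i$.
\end{assumption}

\begin{assumption}\label{as:hidden}
There is a positive definite $M$ such that every $f_i$ is $1$-strongly convex and $\ks$-smooth in the norm $\ip{\theta,M\theta}^{1/2}$. The workers know $\ks$ but not $M$.
\end{assumption}

Assumption~\ref{as:hidden} always holds with $\ks=\kappa_F$, so it does not restrict the problem. It concerns only the averages $f_i$, not their components.

\begin{example}
Let $f_{i,j}(\theta)=\ell_{ij}(a_{ij}^T\theta)+\frac\lambda2\|\theta\|^2$ with $0<\alpha\le\ell_{ij}''\le\beta$. Suppose that $\Sigma\preceq\frac1m\sum_ja_{ij}a_{ij}^T\preceq r\Sigma$ for some $\Sigma\succeq0$, some $r\ge1$, and all $i$. Then $M=\alpha\Sigma+\lambda I$ gives $\ks=r\beta/\alpha$, however small $\lambda$ is and however ill-conditioned $\Sigma$ is.
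\end{example}

\begin{assumption}\label{as:net}
The gossip matrix $U\in\R^{n\times n}$ is symmetric and positive semidefinite, its kernel is spanned by $\mathbf 1$, and $U_{ij}=0$ if $i\ne j$ are not neighbors. The eigengap $\zeta$ is the ratio of its smallest positive eigenvalue to its largest.
\end{assumption}

Multiplying an array by $U$ on the right takes one round. Let
\[
\Pi=\tfrac1n\mathbf 1\mathbf 1^T,\qquad R=2\Pi-I.
\]
The matrix $R$ is the orthogonal reflection through the consensus subspace. Following \cite{scaman}, let $P$ be the Chebyshev polynomial in $U$ of degree $\lceil2/\sqrt\zeta\rceil$, adapted to the positive spectrum and equal to $1$ at $0$. Then
\begin{equation}\label{eq:cheb}
P\Pi=\Pi P=\Pi,\qquad \|P-\Pi\|_{\mathrm{op}}\le2e^{-4}<\tfrac18 .
\end{equation}

Let $\theta^\star$ solve \eqref{eq:primal}, and put $\Theta^\star=\theta^\star\mathbf 1^T$ and $X^\star=\nabla F(\Theta^\star)$. The columns of $X^\star$ sum to zero, so
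\begin{equation}\label{eq:opt}
\Theta^\star R=\Theta^\star,\quad X^\star R=-X^\star,\quad\ip{X^\star,\Theta^\star}=0 .
\end{equation}
We measure the error and its initial scale by
\begin{align*}
\err(\Theta)&=F(\Theta)-F(\Theta^\star)-\ip{X^\star,\Theta-\Theta^\star},\\
\mathcal E_0&=F(0)+F^*(0)=\textstyle\sum_i\big(f_i(0)-\min f_i\big).
\end{align*}
Neither depends on the coordinates. We have $\err(\theta\mathbf 1^T)=f(\theta)-f(\theta^\star)$ and $\err(\Theta)\ge\sum_i\frac{\mu_i}2\|\theta_i-\theta^\star\|^2$, while $\mathcal E_0$ is the duality gap at the origin. An output $\Theta$ is \emph{$\eps$-accurate} if $\E\err(\Theta)\le\eps\mathcal E_0$.

\section{Proposed algorithm}

Dual ascent adds $\nabla f_i^*(y)$, which is a primal vector, to the dual vector $y$. Gradient descent adds a dual vector to a primal one. Either operation identifies the two spaces, and this is how $\kappa_F$ enters the number of rounds. Outside its local solver, RAD (Algorithm~\ref{alg}) never makes this identification. It has three ingredients.

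\textbf{Replacing the Constraint by a Reflection.} Consider the unconstrained problem
\begin{equation}\label{eq:double}
\mathop{\mathrm{minimize}}_{\Theta\in\R^{d\times n}}\ F(\Theta)+F(\Theta R).
\end{equation}
Its objective is strictly convex and invariant under $\Theta\mapsto\Theta R$. The minimizer is therefore fixed by $R$, so it has equal columns and must be $\Theta^\star$. The map $\Theta\mapsto\Theta R$ is an isometry for every choice of $M$. We can thus apply the two-function scheme of \cite{cp,lanzhou} to \eqref{eq:double} without losing a factor that depends on $n$. The same reflection appears in Peaceman--Rachford splitting \cite{lm}, where it is paired with proximal maps, which do depend on the norm.

\textbf{Approximating Dual Gradients to Constant Accuracy.} The suboptimality of $\theta$ in \eqref{eq:sub} is
\[
\Gamma_i(y,\theta)=f_i(\theta)+f_i^*(y)-\ip{y,\theta}.
\]
We allow any local solver that, started from $\theta_i^{k-1}$, guarantees
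\begin{equation}\label{eq:solver}
\E\big[\Gamma_i(y_i^k,\theta_i^k)\,\big|\,\text{past}\big]\le\tfrac15\,\Gamma_i(y_i^k,\theta_i^{k-1}).
\end{equation}
Katyusha \cite{katyusha} reduces the expected suboptimality by any fixed factor with $\mathcal O(m+\sqrt{m\kappa_{\max}})$ stochastic gradients. For $m=1$, Nesterov's method \cite{nesterov} does so deterministically. Such low accuracy suffices because line~5 extrapolates one step further than the exact scheme would. The extra step produces a negative term equal to the suboptimality of the warm start. Paying for inner errors with a spare Bregman term is also the idea behind RECAPP \cite{recapp} for proximal methods.

\textbf{Reflecting by Gossip.} The workers cannot apply $R$ exactly. For a stream of arrays $w^0,w^1,\dots$, a \emph{tracker} sets $s^0=t^0=w^0$, computes for $k\ge1$
\begin{equation}\label{eq:track}
s^k=(s^{k-1}+\Delta w^k)P,\qquad t^k=(t^{k-1}+\Delta s^k)P,
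\end{equation}
and returns $2t^k-w^k$ as an estimate of $w^kR$. This is second-order dynamic average consensus \cite{zm}. The second stage makes the error a difference of small terms, which can be summed by parts.

\begin{algorithm}[t]
\caption{Reflected Approximate Dual gradients (RAD)}
\label{alg}
\textbf{Input:} $\eta=1/(24\sqrt{\ks})$, arrays $\theta^0=z^0=y^0=0$ and $x^0=\nabla F(z^0)$, trackers $\mathsf A$ and $\mathsf B$ started at $x^0$ and $\theta^0$.\\
\textbf{Output:} the last $z^k$.
\begin{algorithmic}[1]
\FOR{$k=1,2,\dots$}
\STATE $p^k\leftarrow-\mathsf A(x^{k-1})$;
\STATE $y^k\leftarrow(y^{k-1}+\eta p^k)/(1+\eta)$;
\STATE Each worker $i$ computes $\theta_i^k$ satisfying \eqref{eq:solver};
\STATE $q^k\leftarrow\mathsf B(\theta^k+2\Delta\theta^k)$;
\STATE $z^k\leftarrow(z^{k-1}+\eta q^k)/(1+\eta)$;
\STATE $x^k\leftarrow\nabla F(z^k)$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

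\section{Main theory}

We first bound the complexity of RAD and then show that it cannot be improved.

For the analysis only, let $B=\ks^{1/4}M^{1/2}$ and replace $f_i$ by $f_i\circ B^{-1}$. Multiply the primal arrays $\theta,z,q$ on the left by $B$, and the dual arrays $x,y,p$ by $B^{-1}$. Gossip acts on the right, so Algorithm~\ref{alg}, condition \eqref{eq:solver}, $\err$, and $\mathcal E_0$ are all preserved. We may therefore assume that
\begin{equation}\label{eq:norm}
F\text{ and }F^*\text{ are $\tau$-strongly convex and $\tfrac1\tau$-smooth},
\end{equation}
where $\tau=1/\sqrt{\ks}$, so that $\eta=\tau/24$. As in \cite{dlag}, we control errors by a discounted sum of past movements. Define $D_0=\|x^0-y^0\|^2$ and
\[
d_k^2=\|\Delta x^k\|^2+\|\Delta\theta^k\|^2,\qquad D_k=\tfrac12D_{k-1}+d_k^2 .
\]

\begin{lemma}[Tracking error]\label{lem:track}
There are arrays $a^k,b^k$ $(k\ge0)$ with $\|a^k\|^2+\|b^k\|^2\le D_k$ such that, for $k\ge1$,
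\begin{equation}\label{eq:pq}
\begin{split}
p^k&=-x^{k-1}R-\Delta a^k,\\
q^k&=(\theta^k+2\Delta\theta^k)R+\Delta b^k .
\end{split}
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:track}.
\end{proof}

Next, subtract $\Theta^\star$ from $\theta^k,z^k,q^k$ and $X^\star$ from $x^k,y^k,p^k$, and replace $F$ by $\err(\Theta^\star+\cdot)$. We keep the same symbols. By \eqref{eq:opt}, the relations \eqref{eq:pq} still hold. Lines 3, 6, and 7 of Algorithm~\ref{alg}, property \eqref{eq:norm}, the numbers $D_k$, and the values of $\Gamma=\sum_i\Gamma_i$ are also unchanged. Now $F$ and $F^*$ are nonnegative and vanish at $0$, and $F(z^k)$ is the error. With $\gamma_k=\Gamma(y^k,\theta^k)$, our Lyapunov function is
\begin{align*}
\Phi_k&=F(z^k)+V_k+\tfrac\tau4D_k,\\
V_k&=F^*(y^k)+\eta F(\theta^k)+3\gamma_k .
\end{align*}

\begin{lemma}[Approximate dual step]\label{lem:dual}
For $k\ge1$,
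\[
(1+\eta)\E V_k\le\E\big[V_{k-1}+\eta\ip{p^k,\theta^k+\Delta\theta^k}-\tfrac\tau2\|\Delta\theta^k\|^2\big].
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:dual}.
\end{proof}

The remaining statements are in the original variables.

\begin{theorem}[Complexity of RAD]\label{thm:upper}
Under Assumptions \ref{as:hidden} and \ref{as:net}, and with any solver satisfying \eqref{eq:solver},
\[
\E\err(z^k)\le8\Big(1+\frac1{28\sqrt{\ks}}\Big)^{-k}\mathcal E_0 .
\]
For $\eps\le\frac12$, RAD is thus $\eps$-accurate after $\mathcal O(\sqrt{\ks}\log\frac1\eps)$ iterations and $\mathcal O(\sqrt{\ks/\zeta}\log\frac1\eps)$ rounds. Under Assumption~\ref{as:euclid}, with Katyusha as the solver, each worker evaluates
\[
\mathcal O\Big((m+\sqrt{m\kappa_{\max}})\sqrt{\ks}\log\frac1\eps\Big)
\]
stochastic gradients.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

For the lower bounds we use the model of \cite{scaman}, but count each kind of operation separately.

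\begin{definition}
In a \emph{span method}, each worker has a memory, which is a linear subspace initially equal to $\{0\}$. In a \emph{round}, it adds the memories of its neighbors to its own. In a \emph{gradient step}, every worker $i$ may add $\nabla f_i(\theta)$ for one $\theta$ in its memory. In a \emph{dual step}, it may add $\nabla f_i^*(y)$ for one $y$ in its memory. Each worker outputs a vector from its memory. All choices may be adaptive or random, and operation counts are worst-case.
\end{definition}

\begin{theorem}[Communication versus computation]\label{thm:lower}
There are absolute constants $c,k_0>0$ with the following property. Let $k_0\le\ks\le\kappa_F$, $0<\eps\le\kappa_F^{-4}$, and $\Lambda=\log\frac1\eps$. Let the network be a path with $n$ nodes, where $3$ divides $n$, and let $U$ be its Laplacian. Suppose that a span method with $N_c$ rounds, $N_g$ gradient steps, and no dual steps is $\eps$-accurate on every instance with $m=1$ that satisfies Assumptions \ref{as:euclid} and \ref{as:hidden}. Then
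\begin{gather}
\sqrt\zeta\,N_c+\frac{N_g}{\sqrt{\ks}}\ge c\sqrt{\kappa_F}\,\Lambda,\label{eq:trade}\\
\sqrt\zeta\,N_c\ge c\sqrt{\ks}\,\Lambda,\qquad N_g\ge c\sqrt{\kappa_F}\,\Lambda.\label{eq:classic}
\end{gather}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The bounds \eqref{eq:classic} are the classical ones \cite{nesterov,as,scaman}, and \eqref{eq:trade} is new. Its proof starts from the chain of \cite{as,scaman}, whose links are owned alternately by two distant groups of workers. Next to each link we place a weak detour of length about $\sqrt{\ks}$ that every worker owns. The detours make all local Hessians comparable within a factor $\ks$. Their variables are scaled so that the solution still decays over order $\sqrt{\kappa_F}$ links. To pass a link that it does not own, a worker must either hear from the other group or walk the entire detour.

\begin{corollary}[The optimal trade-off]\label{cor}
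In the setting of Theorem~\ref{thm:lower}, and up to absolute constant factors, a budget $(N_c,N_g)$ suffices if and only if it dominates one of the pairs
\[
\Big(\sqrt{\kappa_F/\zeta},\ \sqrt{\kappa_F}\Big)\Lambda,\qquad
\Big(\sqrt{\ks/\zeta},\ \sqrt{\ks\kappa_F}\Big)\Lambda .
\]
\end{corollary}
\begin{proof}
One of the two terms in \eqref{eq:trade} is at least half of the right side. Together with \eqref{eq:classic}, this gives necessity. OPAPC contracts its Lyapunov function by a constant factor with $\mathcal O(\sqrt{\kappa_F})$ gradient steps and $\mathcal O(\sqrt{\kappa_F/\zeta})$ rounds \cite{opapc}. Converting this guarantee to $\err/\mathcal E_0$ costs a power of $\kappa_F$ inside the logarithm, so OPAPC attains the first pair. RAD with Nesterov's method as its solver is a span method, and it attains the second.
\end{proof}

The product is needed for finite sums as well.

\begin{theorem}[Finite sums]\label{thm:sum}
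In the setting of Theorem~\ref{thm:lower}, take instead any $m\le\kappa_F/k_0$. Suppose the method evaluates $N_s$ component gradients $\nabla f_{i,j}$ in total, over all workers. Then
\[
\sqrt\zeta\,N_c+\frac{N_s}{m\sqrt{\ks}}\ge c\sqrt{\kappa_F/m}\,\Lambda .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sum}.
\end{proof}

When $\kappa_F/(m\ks)$ is large, a method with the optimal order of rounds therefore needs $\Omega(\sqrt{m\kappa_F\ks}\,\Lambda)$ stochastic gradients. This matches Theorem~\ref{thm:upper} for bounded $n$. Finally, even exact dual gradients cannot exploit a small $\ks$ on their own.

\begin{proposition}[Both gradients are needed]\label{prop:both}
Let $\ks=2$, $\kappa_F\ge k_0$, and $0<\eps\le\kappa_F^{-4}$, and allow unlimited communication. A span method that uses only gradient steps, or only dual steps, needs at least $c\sqrt{\kappa_F}\log\frac1\eps$ of them to be $\eps$-accurate on all instances.
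\end{proposition}
\begin{proof}
See Appendix~\ref{app:both}.
\end{proof}

\section{Conclusions and future work}

Warm-started local solves let a network communicate as if it knew the best common preconditioner. Their cost has the product form found in \cite{dlag}, and no span method can save substantially on communication without paying it.

Several questions remain. RAD needs the value of $\ks$, and an adaptive step size would be useful. It might also extend the gain to losses with flat tails, such as the logistic loss, for which $\ks$ can be small near the solution but not globally. We have not combined RAD with the lazy rule of \cite{dlag}, which would need a version that uses no norm. For $m>1$ we have not determined the whole trade-off or its dependence on $n$. Our constants are not optimized, and we report no experiments.

\appendix

\subsection{Proof of Lemma \ref{lem:track}: tracking error}\label{app:track}

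Stack the two trackers into one, with inputs $w^0=(x^0,\theta^0)$ and $w^k=(x^{k-1},\theta^k+2\Delta\theta^k)$. Set $\Delta x^0=\Delta\theta^0=0$ and $d_0=0$. For $k\ge1$,
\[
\Delta w^k=(0,3\Delta\theta^k)+(\Delta x^{k-1},-2\Delta\theta^{k-1}).
\]
Since $d_k^2\le D_k$ and $D_{k-1}\le2D_k$, we get
\[
\|\Delta w^k\|\le3d_k+2d_{k-1}\le6\sqrt{D_k}.
\]

By \eqref{eq:cheb} and \eqref{eq:track}, $s^k\Pi=t^k\Pi=w^k\Pi$. Put $E=P-\Pi$, $e^k=s^k(I-\Pi)$, and $h^k=t^k(I-\Pi)$. Then $h^0=e^0$ and
\[
e^k=(e^{k-1}+\Delta w^k)E,\qquad h^k=(h^{k-1}+\Delta e^k)E .
\]
Define $u^0=0$ and $u^k=(u^{k-1}+2e^k)E$. We have $\Delta u^1=2e^1E=2h^1$. For $k\ge2$ we have $\Delta u^k=(\Delta u^{k-1}+2\Delta e^k)E$, so $\Delta u^k=2h^k$ by induction. The tracker therefore returns
\[
2t^k-w^k=w^kR+\Delta u^k,
\]
which is \eqref{eq:pq} with $u^k=(a^k,b^k)$.

It remains to bound $u^k$. Since $\theta^0=y^0=0$, we have $\|e^0\|^2\le D_0$. By \eqref{eq:cheb} and induction,
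\begin{align*}
\|e^k\|&\le\tfrac18(\sqrt2+6)\sqrt{D_k}\le\sqrt{D_k},\\
\|u^k\|&\le\tfrac18(\sqrt2+2)\sqrt{D_k}\le\sqrt{D_k}.
\end{align*}
This proves the lemma.\qed

\subsection{Proof of Lemma \ref{lem:dual}: approximate dual step}\label{app:dual}

By \eqref{eq:solver}, \eqref{eq:norm}, and induction, all iterates are square integrable. Line~3 says that $(1+\eta)y^k-y^{k-1}=\eta p^k$. Hence, for every array $\theta$,
\begin{multline*}
(1+\eta)F^*(y^k)-F^*(y^{k-1})+\eta F(\theta)-\eta\ip{p^k,\theta}\\
=(1+\eta)\Gamma(y^k,\theta)-\Gamma(y^{k-1},\theta).
\end{multline*}
Take twice this identity at $\theta^k$ and subtract it at $\theta^{k-1}$:
\begin{equation}\label{eq:two}
\begin{split}
&(1+\eta)F^*(y^k)-F^*(y^{k-1})\\
&\quad+2\eta F(\theta^k)-\eta F(\theta^{k-1})-\eta\ip{p^k,\theta^k+\Delta\theta^k}\\
&=(1+\eta)\big[2\gamma_k-\Gamma(y^k,\theta^{k-1})\big]+3\gamma_{k-1}\\
&\quad-2\big[\Gamma(y^{k-1},\theta^k)+\Gamma(y^{k-1},\theta^{k-1})\big].
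\end{split}
\end{equation}
By \eqref{eq:solver}, the first bracket has expectation at most $-3\E\gamma_k$. Strong convexity gives
\begin{equation}\label{eq:gap}
\Gamma(y,\theta)\ge\tfrac\tau2\|\theta-\nabla F^*(y)\|^2,
\end{equation}
so the second bracket is at least $\frac\tau4\|\Delta\theta^k\|^2$. Finally, $2\eta F(\theta^k)\ge(1+\eta)\eta F(\theta^k)$ because $F\ge0$ and $\eta\le1$. Inserting these three bounds into \eqref{eq:two} proves the lemma.\qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We work in the normalized and translated variables. Recall that a convex $\frac1\tau$-smooth function $\varphi$ satisfies \cite{nesterov}
\begin{multline}\label{eq:coco}
\varphi(v)\ge\varphi(w)+\ip{\nabla\varphi(w),v-w}\\
+\tfrac\tau2\|\nabla\varphi(v)-\nabla\varphi(w)\|^2 .
\end{multline}

\subsubsection{The primal step}
Apply \eqref{eq:coco} to $F$ with $v=z^{k-1}$ and $w=z^k$. Line~6 gives $z^{k-1}-z^k=\eta(z^k-q^k)$, and convexity with $F(0)=0$ gives $\ip{x^k,z^k}\ge F(z^k)$. Therefore
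\begin{equation}\label{eq:pstep}
(1+\eta)F(z^k)\le F(z^{k-1})+\eta\ip{x^k,q^k}-\tfrac\tau2\|\Delta x^k\|^2 .
\end{equation}

\subsubsection{The coupling terms}
By \eqref{eq:pq} and the symmetry of $R$,
\begin{equation}\label{eq:parts}
\ip{p^k,\theta^k+\Delta\theta^k}+\ip{x^k,q^k}=\Xi_k-\Xi_{k-1}+\Omega_k,
\end{equation}
where
\begin{align*}
\Xi_k&=\ip{x^k,\theta^kR}-\ip{a^k,\theta^k}+\ip{x^k,b^k},\\
\Omega_k&=2\ip{\Delta x^k,\Delta\theta^kR}+\ip{2a^{k-1}-a^k,\Delta\theta^k}\\
&\quad-\ip{\Delta x^k,b^{k-1}} .
\end{align*}
Since $R$ is orthogonal, Lemma~\ref{lem:track} yields
\begin{equation}\label{eq:omega}
\Omega_k\le d_k^2+d_k\big(2\sqrt{D_{k-1}}+\sqrt{D_k}\big)\le5D_k .
\end{equation}
Inequality \eqref{eq:coco} with $w=0$ gives $\|x^k\|^2\le\frac2\tau F(z^k)$ and $\|\nabla F^*(y^k)\|^2\le\frac2\tau F^*(y^k)$. With \eqref{eq:gap}, the latter implies $\|\theta^k\|^2\le\frac4\tau(F^*(y^k)+\gamma_k)\le\frac4\tau V_k$. Thus, for all $k\ge0$,
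\begin{equation}\label{eq:xi}
\eta|\Xi_k|\le\eta\big(\|x^k\|^2+\|\theta^k\|^2+\tfrac12D_k\big)\le\tfrac{4\eta}\tau\Phi_k=\tfrac16\Phi_k .
\end{equation}

\subsubsection{Contraction}
Add \eqref{eq:pstep} to Lemma~\ref{lem:dual}, and use \eqref{eq:parts}, \eqref{eq:omega}, and $d_k^2=D_k-\frac12D_{k-1}$. This gives
\begin{multline*}
\E\big[(1+\eta)(F(z^k)+V_k)+(\tfrac\tau2-5\eta)D_k-\eta\Xi_k\big]\\
\le\E[\Phi_{k-1}-\eta\Xi_{k-1}].
\end{multline*}
Here $\frac\tau2-5\eta=\frac{7\tau}{24}\ge(1+\eta)\frac\tau4$. So $\Psi_k=\Phi_k-\eta\Xi_k$ satisfies $\E[\Psi_k+\eta\Phi_k]\le\E\Psi_{k-1}$. By \eqref{eq:xi}, $\frac56\Phi_k\le\Psi_k\le\frac76\Phi_k$. It follows that $(1+\frac\tau{28})\E\Psi_k\le\E\Psi_{k-1}$, and hence
\begin{equation}\label{eq:rate}
\E F(z^k)\le\E\Phi_k\le\tfrac75\big(1+\tfrac\tau{28}\big)^{-k}\Phi_0 .
\end{equation}

\subsubsection{The initial value}
After translation, $\theta^0=z^0=-\Theta^\star$ and $y^0=-X^\star$. These arrays are orthogonal, so $F(z^0)+F^*(y^0)=\gamma_0=\mathcal E_0$. We have $\|x^0\|^2\le\frac2\tau F(z^0)$, and $\|y^0\|^2\le\frac2\tau F^*(y^0)$ by strong convexity. Hence $\frac\tau4D_0\le\mathcal E_0$ and $\Phi_0\le(5+\eta)\mathcal E_0$. With \eqref{eq:rate}, this proves the rate. Each iteration uses four multiplications by $P$, one local gradient, and one call to the solver, which gives the stated counts.\qed

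\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\subsubsection{The instance}
Fix integers $J\ge40$ and $K\ge1$. In this subsection, subscripts of $\theta\in\ell^2$ denote its coordinates $t=0,1,2,\dots$. Put $v_t=\theta_t$ if $K$ divides $t$, and $v_t=\sqrt K\,\theta_t$ otherwise. The detours and the links are the quadratic forms
\begin{align*}
Q(\theta)&=\frac1K\sum_{t\ge0}(v_t-v_{t+1})^2,\\
S_j(\theta)&=(\theta_{jK}-\theta_{(j+1)K})^2\qquad(j\ge0).
\end{align*}
The first $n/3$ workers own the links with even $j$. The last $n/3$ own those with odd $j$, and the middle workers own none. Let $A_i$ be the sum of $Q$ and the links owned by worker $i$, and set
\[
f_i(\theta)=\tfrac12A_i(\theta)+\frac{\|\theta\|^2}{2J^2}-\theta_0 .
\]

Since $v_t^2\le K\theta_t^2$, we have $Q\le4\|\theta\|^2$. The links of one worker involve disjoint pairs of coordinates, so $A_i\le6\|\theta\|^2$. Applying the Cauchy--Schwarz inequality along each detour gives $\sum_jS_j\le K^2Q$. With $M$ defined by the form $Q+\|\theta\|^2/J^2$, the instance therefore satisfies Assumptions \ref{as:euclid} and \ref{as:hidden} whenever
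\begin{equation}\label{eq:adm}
1+6J^2\le\kappa_F,\qquad 1+K^2\le\ks .
\end{equation}

\subsubsection{The solution decays slowly}
We have $f/n=\frac12H-\theta_0$, where
\[
H=Q+\frac{\|\theta\|^2}{J^2}+\frac13\sum_jS_j .
\]
Let $\psi$ be the unique minimizer of $H$ subject to $\psi_0=1$. Then $\theta^\star=\psi/H(\psi)$. The value $H(\theta)$ is the sum of $H(\theta_K,\theta_{K+1},\dots)$ and a function of $\theta_0,\dots,\theta_K$. By uniqueness, $(\psi_K,\psi_{K+1},\dots)=\rho\psi$ with $\rho=\psi_K$. Hence $\psi_{jK}=\rho^j$, and $|\rho|<1$ because $\psi\in\ell^2$.

The test vector given by $v_t=\max\{0,1-t/(JK)\}$ has $Q\le1/J$, $\|\theta\|^2\le2J$, and $\sum_jS_j=1/J$. Consequently,
\[
\frac{10}{3J}\ge H(\psi)\ge\frac13\sum_jS_j(\psi)=\frac{1-\rho}{3(1+\rho)}\ge\frac{1-\rho}6 .
\]
Thus $\rho\ge1-20/J\ge e^{-40/J}$ and $H(\psi)\le1$, so $\theta^\star_{jK}\ge e^{-40j/J}$.

Strong convexity gives $\mathcal E_0\le nJ^2/2$. If the outputs of all workers vanish at coordinate $NK$, it also gives $\err\ge\frac n{2J^2}e^{-80N/J}$. So in that case
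\begin{equation}\label{eq:errlow}
\err/\mathcal E_0\ge J^{-4}e^{-80N/J}.
\end{equation}
Moreover, $J^{-4}\ge\kappa_F^{-2}\ge\sqrt\eps$. If the outputs of an $\eps$-accurate method always vanish at coordinate $NK$, then
\begin{equation}\label{eq:far}
N\ge J\Lambda/160 .
\end{equation}

\subsubsection{Information advances slowly}
Give worker $i$ a counter $\phi_i$, initially $0$. A round replaces it by the largest counter among $i$ and its neighbors. A gradient step replaces it by $(j+1)K$ if the worker owns the link $j=\lfloor\phi_i/K\rfloor$, and by $\phi_i+1$ otherwise. By induction, the memory of worker $i$ is supported on $\{0,\dots,\phi_i\}$.

Consider a segment of the execution with at most $K$ gradient steps and at most $n/3$ rounds. Suppose all counters are at most $jK$ at its start. We claim that after $g$ gradient steps and $r$ rounds of the segment:
\begin{itemize}
\item[(a)] a worker at distance more than $r$ from all owners of link $j$ has counter at most $jK+g$;
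\item[(b)] every counter is at most $(j+1)K+g$.
\end{itemize}
A round clearly preserves both statements. Just before a gradient step we have $g<K$. A worker covered by (a) then has a counter below $(j+1)K$ and does not own link $j$, so the step preserves (a). The owners of link $j+1$ are at distance more than $n/3$ from the owners of link $j$. They are thus covered by (a) and cannot use link $j+1$. By (b), no worker can use a later link. So the step preserves (b) as well.

At the end of the segment, all counters are at most $(j+2)K$. The whole execution splits into at most $N_g/K+3N_c/n+1$ such segments. Hence \eqref{eq:far} gives
\begin{equation}\label{eq:count}
\frac{2N_g}K+\frac{6N_c}n+3\ge\frac{J\Lambda}{160}.
\end{equation}

\subsubsection{Choice of parameters}
The path has $\sqrt\zeta=\tan\frac\pi{2n}\ge\frac1n$. Take $J=\lfloor\sqrt{\kappa_F/7}\rfloor$ and $K=\lfloor\sqrt{\ks-1}\rfloor$, which satisfy \eqref{eq:adm}. For large $k_0$, we have $J\ge40$ and the right side of \eqref{eq:count} is at least $6$. This proves \eqref{eq:trade}.

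With the same $J$ and $K=1$, a gradient step raises the largest counter by at most one. Then \eqref{eq:far} gives $N_g+1\ge J\Lambda/160$, which is the second bound in \eqref{eq:classic}.

For the first bound, take $K=1$ and $J=\lfloor\sqrt{\ks/3}\rfloor$, and delete $Q$ from the instance. Both condition numbers are now at most $1+2J^2\le\ks$, and the proof of \eqref{eq:far} is unchanged. A gradient step extends a support only along an owned link. So (a) and (b) hold with $0$ in place of $g$, for any number of gradient steps. This gives \eqref{eq:count} without its first term.\qed

\subsection{Proof of Theorem \ref{thm:sum}}\label{app:sum}

We use a direct sum, as in \cite{lanzhou}. Take $J=\lfloor\sqrt{\kappa_F/(7m)}\rfloor$ and $K=\lfloor\sqrt{\ks-1}\rfloor$. For $\theta=(\theta^{(1)},\dots,\theta^{(m)})\in(\ell^2)^m$, let
\[
f_{i,l}(\theta)=\tfrac12A_i(\theta^{(l)})-\theta^{(l)}_0+\frac{\|\theta\|^2}{2mJ^2}.
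\]
Assumption~\ref{as:euclid} holds because $1+6mJ^2\le\kappa_F$. Each $f_i$ is the average of $m$ copies of the function in Appendix~\ref{app:lower}, one on each block, so Assumption~\ref{as:hidden} holds too.

A gradient of $f_{i,l}$ extends supports only in block $l$. In every execution, some index $l$ is used at most $N_s/m$ times, and we apply the counter argument to that block. Its contribution to $\err/\mathcal E_0$ is at least the right side of \eqref{eq:errlow} divided by $m$. Since $mJ^4\le\kappa_F^2$, inequality \eqref{eq:far} remains valid. So \eqref{eq:count} holds with $N_s/m$ in place of $N_g$.\qed

\subsection{Proof of Proposition \ref{prop:both}}\label{app:both}

For gradient steps, use the instance of Appendix~\ref{app:lower} with $K=1$. By \eqref{eq:adm}, it is admissible for $\ks=2$.

For dual steps, take two workers and $\nu=6/\kappa_F\le1$. Let $T$ be the tridiagonal operator on $\ell^2$ with $2$ on the diagonal and $-1$ beside it, so that $0\preceq T\preceq4I$. Define
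\begin{align*}
f_1^*(y)&=\tfrac12\ip{y,(T+\nu I)y}-y_0,\\
f_2^*(y)&=\tfrac12\ip{y,(T+2\nu I)y}.
\end{align*}
The Hessians of $f_1$ and $f_2$ lie between $\frac16I$ and $\frac1\nu I$. They also lie between $M=(T+2\nu I)^{-1}$ and $2M$. So the instance is admissible.

Write $X^\star=(y,-y)$. The condition $\nabla f_1^*(y)=\nabla f_2^*(-y)$ reads $(2T+3\nu I)y=e_0$, where $e_0$ is the first basis vector. Its solution is $y_t=\frac12\rho^{t+1}$, with $\rho\in(0,1)$ and $\rho+1/\rho=2+\frac32\nu$. Since $2\cosh s\ge2+s^2$, we have $\rho\ge e^{-3/\sqrt{\kappa_F}}$. The primal solution is
\[
\theta^\star=-(T+2\nu I)y=-\tfrac12e_0-\tfrac\nu2y .
\]

After $N$ dual steps, all memories vanish at coordinate $N$. Hence $\err\ge\frac16(\frac\nu4\rho^{N+1})^2$. Also $\mathcal E_0=\frac12\ip{e_0,(T+\nu I)^{-1}e_0}\le\frac1{2\nu}$. An $\eps$-accurate method therefore has
\[
\eps\ge\frac{\nu^3}{48}\rho^{2N+2}\ge\eps^{3/4}e^{-6(N+1)/\sqrt{\kappa_F}},
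\]
so $N+1\ge\frac1{24}\sqrt{\kappa_F}\log\frac1\eps$.\qed

\end{document}
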